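# Estimation from Nonlinear Observations via Convex Programming: Optimal Sample Complexity under Heavy Tails and Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bahmani showed that a vector in $\mathbb R^d$ observed through random *difference of convex* (DC) functions can be estimated by a convex program, given an anchor that approximates an average gradient at the ground truth. We determine the sample complexity of this problem. Suppose that the $L^p$ and $L^1$ norms of the marginals of the gradient are within a factor $\eta$, for some $p\in(1,2]$, and that the anchor has relative error $\theta<1$. Then the same program succeeds with probability $1-\delta$ from $(C\eta/(1-\theta))^{p/(p-1)}(d+\log(1/\delta))$ observations. This removes the condition number and the finite-variance assumption from the earlier guarantee, and doubles the admissible anchor error. For $\theta\ge1/4$ and $\eta$ above an absolute constant, no estimator does better, apart from the value of $C$. We also give a tractable estimator that tolerates adversarial replacement of both observation functions and responses, again with a matching lower bound. Its moment assumptions concern only the gradients at the ground truth. We apply it to bilinear regression.

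**Keywords:** nonlinear regression, convex programming, minimax sample complexity, contamination, bilinear regression.

## 1 Introduction

Consider independent copies $(f_i^+,f_i^-)$ of a random pair $(f^+,f^-)$ of differentiable convex functions on $\mathbb R^d$. An unknown vector $x_\star$ generates the responses
$$y_i=f_i^+(x_\star)-f_i^-(x_\star)+\xi_i,\qquad i=1,\dots,n,\tag{1}$$
and is to be estimated from the triples $(f_i^+,f_i^-,y_i)$. The noise is arbitrary, and we measure its size by $\bar\xi=\frac1n\sum_i|\xi_i|$.

Bahmani [1] introduced this model, together with a convex estimator and a sufficient sample size for its accuracy. We ask how many observations are really needed, how inaccurate the side information may be, and what can be done when some of the triples are corrupted.

We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Euclidean, Frobenius, operator and nuclear norms, and $\otimes$ for the outer product. Throughout, $p\in(1,2]$, $p'=p/(p-1)$ and $\delta\in(0,1)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences. In particular, they do not depend on $p$.

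### 1.1 Statistical and computational assumptions

The statistical assumptions involve only the vectors
$$s_i=\tfrac12\big(\nabla f_i^+(x_\star)+\nabla f_i^-(x_\star)\big),\qquad g_i=\tfrac12\big(\nabla f_i^+(x_\star)-\nabla f_i^-(x_\star)\big).\tag{2}$$
Put $q_i(h)=|\langle g_i,h\rangle|$. We drop the index for a generic copy, and set $Q(h)=\mathbb E\,q(h)$.

**Conditioning:** For a set of directions $\mathcal S\subseteq\mathbb S^{d-1}$, let $\lambda=\inf_{\mathcal S}Q$ and $\Lambda=\sup_{\mathcal S}Q$. We assume $\lambda>0$. The default choice is $\mathcal S=\mathbb S^{d-1}$. As in [1], smaller sets accommodate models with inherent ambiguities.

**Regularity:** For some $\eta\ge1$,
$$\|q(h)\|_{L^p}\le\eta\,Q(h)<\infty\qquad\text{for all }h\in\mathbb R^d.\tag{3}$$
The assumption in [1] is the case $p=2$, where we also write $\Gamma^2=\mathbb E\|g\|^2$. For $p<2$ the gradient may have infinite variance.

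**Approximation oracle:** We are given an anchor $a_0$, possibly depending on the data, such that for some $\theta\in[0,1)$,
$$\Big\langle a_0-\frac1n\sum_{i=1}^ns_i,\,h\Big\rangle\le\theta\,Q(h)\qquad\text{for all }h\in\mathcal S.\tag{4}$$
A sufficient condition is
$$\Big\|a_0-\frac1n\sum_{i=1}^ns_i\Big\|\le\theta\lambda,\tag{5}$$
and [1] requires (5) with $\theta<1/2$. The range $\theta<1$ cannot be enlarged. Indeed, for $d=1$, $f^+(x)=x^2$, $f^-=0$ and $a_0=0$, the points $x_\star=\pm1$ both satisfy (5) with $\theta=1$ and produce the same data.

**Contamination:** In our second result, an adversary sees the sample and replaces at most $k$ triples. Each replacement consists of two arbitrary convex functions and an arbitrary response. In this setting we use, in place of (3) and (4), the assumptions
$$\max\big\{\|\langle s-\mathbb Es,h\rangle\|_{L^p},\ \|q(h)\|_{L^p}\big\}\le\sigma\|h\|,\tag{6}$$
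$$\langle a_0-\mathbb Es,h\rangle\le\theta\,Q(h),\tag{7}$$
for all $h\in\mathbb R^d$. We also assume that a compact convex set $\mathcal X\ni x_\star$ is known. Its size does not enter the statistical bounds.

**Computational assumptions:** The two convex components of each observed function, and their subgradients, can be evaluated efficiently. The set $\mathcal X$ is simple, for example a ball in a linear subspace.

## 2 The estimators and the main results

Define the convex losses
$$\ell_i(x)=\max\{f_i^+(x)-y_i,\ f_i^-(x)\}-\langle a_0,x\rangle.$$
The estimator of [1] is
$$\widehat x\in\operatorname*{argmin}_x\ \frac1n\sum_{i=1}^n\ell_i(x).\tag{8}$$
Our guarantee for it follows from Lemma 1 and Proposition 1, which are stated later in this section.

**Theorem 1.** *Assume (3), and let $\theta\ge0$ and $\varepsilon>0$ satisfy $\theta+\varepsilon<1$. If*
$$n\ge\Big(\frac{C\eta}{\varepsilon}\Big)^{p'}\Big(d+\log\frac1\delta\Big),\tag{9}$$
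*then the following holds with probability at least $1-\delta$. For every anchor obeying (4) and every noise vector, each solution of (8) with $\widehat x-x_\star\in\|\widehat x-x_\star\|\,\mathcal S$ satisfies*
$$\lambda\|\widehat x-x_\star\|\le Q(\widehat x-x_\star)\le\frac{\bar\xi}{1-\theta-\varepsilon}.$$
*For $p=2$, the dimension $d$ in (9) can be replaced by $\min\{d,\ \Gamma^2/(\eta\lambda)^2\}$.*

*Proof.* Let $\beta=(c\varepsilon/\eta)^{p'}$ with $c$ small, and let $B=\beta^{-1/p}$. Since $(p')^2\le3^{p'}$, condition (9) allows us to apply Proposition 1 to $z=g$ and $\psi(t)=\min\{|t|,B\}$.

For $h\in\mathcal S$, put $v=h/(\eta Q(h))$. Then $\|q(v)\|_{L^p}\le1$ and $Q(v)=1/\eta$. Also $\mathbb E(q(v)-B)_+\le B^{1-p}=\beta^{1/p'}$. Hence, simultaneously for all such $v$,
$$\frac1n\sum_iq_i(v)\ge\frac1n\sum_i\min\{q_i(v),B\}\ge Q(v)-C\beta^{1/p'}\ge(1-\varepsilon)Q(v).$$
For the last assertion of the theorem, use the second part of Proposition 1 and the bound $\|v\|\le1/(\eta\lambda)$.

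Now take $h=\widehat x-x_\star$. Optimality, Lemma 1, condition (4) and homogeneity give
$$0\ge\frac1n\sum_i\big(\ell_i(\widehat x)-\ell_i(x_\star)\big)\ge(1-\varepsilon-\theta)\,Q(h)-\bar\xi.\qquad\square$$

For comparison, let $\kappa=\Lambda/\lambda$. Theorem 1 of [1] assumes $p=2$ and (5) with $\theta=(1-\varepsilon)/2$. It gives the error bound $2\bar\xi/\lambda$ when
$$n\ge C\varepsilon^{-4}\max\Big\{\kappa\eta^2\frac{\Gamma^2}{\lambda^2},\ \kappa^2\eta^4\log\frac2\delta\Big\}.$$
Under the same hypotheses, our theorem with $\varepsilon/2$ in place of $\varepsilon$ gives the same error bound when
$$n\ge C\varepsilon^{-2}\Big(\min\Big\{\eta^2d,\ \frac{\Gamma^2}{\lambda^2}\Big\}+\eta^2\log\frac1\delta\Big).$$
Up to constants, the saving is at least a factor $\kappa\eta^2\varepsilon^{-2}$.

The program (8) does not tolerate contamination. The single triple $(M\|\cdot-z\|^2,0,0)$ drives its solution to any chosen point $z$ as $M\to\infty$. We therefore give each observation its own parameter, an idea of Charikar, Steinhardt and Valiant [7], and tie these parameters to a free center. For weights $w\in[0,1]^n$ and a penalty $\rho>0$, consider the convex program
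$$\min_{x,x_1,\dots,x_n\in\mathcal X}\ \frac1n\sum_{i=1}^nw_i\,\ell_i(x_i)+\rho\|U\|_*,\qquad U=\Big[\sqrt{w_i/n}\,(x_i-x)\Big]_{i=1}^n\in\mathbb R^{d\times n}.\tag{10}$$
Here the losses are formed from the contaminated data. Given a budget $m>0$, the *reweighted estimator* starts from $w=(1,\dots,1)$ and repeats the following round.

1. Find a feasible point of (10) whose value is within $\zeta\ge0$ of the minimum. Let $t_1,\dots,t_n$ be the diagonal entries of $(U^{\mathsf T}U)^{1/2}$, and let $T=\sum_it_i=\|U\|_*$.
2. If $T=0$, stop. Otherwise replace each $w_i$ by $w_i-t_i/\max_{j:w_j>0}(t_j/w_j)$.
3. If $\sum_i(1-w_i)>2m$, stop.

The output is the center $x$ from a round with the smallest $T$. Since $t_i=0$ whenever $w_i=0$, the weights stay in $[0,1]$, and each update sets a further weight to zero. Thus at most $n+1$ convex programs are solved, each in $(n+1)d$ variables.

**Theorem 2.** *Let $\mathcal S=\mathbb S^{d-1}$, assume (6), and let $0<\gamma\le(1-\theta)\lambda$. There are values of $m$ and $\rho$, depending only on $n,p,\sigma,\gamma$, with the following property. If*
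$$n\ge\Big(\frac{C\sigma}{\gamma}\Big)^{p'}\Big(d+k+\log\frac1\delta\Big),\tag{11}$$
*then, with probability at least $1-\delta$, the reweighted estimator satisfies*
$$\|\widehat x-x_\star\|\le\frac{4(\bar\xi+\zeta)}{\gamma}$$
*for every anchor obeying (7), every noise vector, and every replacement of at most $k$ triples.*

*Proof.* Put $\beta=(c\gamma/\sigma)^{p'}$. This is at most one, because $\gamma\le\lambda\le\sigma$. With $C_1$ from Lemma 2 in the appendix and a large constant $C_2$, choose
$$m=C_1\beta n,\qquad\rho=C_2\,\sigma\beta^{1/2-1/p}.\tag{12}$$
By (11), Lemma 2 applies. It supplies a set $I$ of unreplaced indices with $|I^c|\le m$. We check the two hypotheses of Proposition 2 below.

Conditions (6) and (7) give $\|a_0-\mathbb Es\|\le\sigma$. Since $\beta^{1/2-1/p}\ge1$, the bound (21) implies (13). Next, (22) and (7) give
$$\frac1n\sum_{i\in I}\big(\langle s_i-a_0,h\rangle+q_i(h)\big)\ge\big(\gamma-C\sigma\beta^{1/p'}\big)\|h\|.$$
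Also $\rho\sqrt{m/n}\le C\sigma\beta^{1/p'}$, and $\sigma\beta^{1/p'}=c\gamma$. For small $c$, condition (14) therefore holds with $\gamma_0=\gamma/2$. $\square$

The contamination does not appear in the error bound. With noiseless data and exact solutions of (10), recovery is exact even when a fraction $(c\gamma/\sigma)^{p'}$ of the triples is replaced.

The next theorem shows that both sample sizes, and the dependence on worst-case noise, are optimal among all estimators. To compare it with Theorem 1, take $k=0$ here and $\varepsilon=(1-\theta)/2$ there.

**Theorem 3.** *Let $d\ge1$, $\eta\ge C$ and $\theta\in[1/4,1)$. Take $\mathcal S=\mathbb S^{d-1}$ and $a_0=0$. There are a law of $(f^+,f^-)$ and a finite set $\mathcal T\subset\mathbb S^{d-1}$ such that, for every $x_\star\in\mathcal T$, we have $c\le\lambda\le\Lambda\le C$, and (3), (6), (7) hold with $\sigma=\eta\lambda$.*

*Say that an estimator fails if (4) holds and $\|\widehat x-x_\star\|\ge1/2$. The following statements hold for every estimator, including randomized ones that know the law and $\mathcal T$.*

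*(a) Suppose that $\delta\le1/4$, $k\ge0$ and*
$$n\le\Big(\frac{c\eta}{1-\theta}\Big)^{p'}\Big(d+k+\log\frac1\delta\Big).$$
*Then, for some $x_\star\in\mathcal T$ and some rule for replacing at most $k$ of the noiseless responses, the estimator fails with probability greater than $\delta$.*

*(b) For every $n$ there are $x_\star\in\mathcal T$ and a choice of noise such that, with probability at least $3/8$, the estimator fails and $\bar\xi\le C(1-\theta)\lambda$.*

*If $\theta\le3/4$, both statements remain true with (5) in place of (4).*

The last sentence means that the lower bound also applies under the Euclidean oracle of [1]. As $\theta\to1$, we claim optimality only under the directional condition (4).

We now state the three ingredients of the upper bounds. The first is the convexity estimate that underlies [1, Lemma 1].

**Lemma 1.** *If the $i$th triple obeys (1), then for all $h$,*
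$$\ell_i(x_\star+h)-\ell_i(x_\star)\ge\langle s_i-a_0,h\rangle+q_i(h)-|\xi_i|.$$

The second is a uniform law of large numbers over the $L^p$ unit ball of an arbitrary distribution. It involves neither a logarithmic factor nor a comparison of that ball with a Euclidean one.

**Proposition 1.** *Let $z_1,\dots,z_n$ be independent copies of $z\in\mathbb R^d$, where $\mathbb E\|z\|^p<\infty$, and let $\mathcal H=\{h:\|\langle z,h\rangle\|_{L^p}\le1\}$. Let $\beta\in(0,1]$ and $B=\beta^{-1/p}$. Let $\psi:\mathbb R\to[-B,B]$ be 1-Lipschitz with $\psi(0)=0$. If $\beta n\ge(p')^2d+\log(1/\delta)$, then with probability at least $1-\delta$,*
$$\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\psi(\langle z_i,h\rangle)-\mathbb E\,\psi(\langle z,h\rangle)\Big|\le C\beta^{1/p'}.$$
*For $p=2$, the same conclusion holds over $\mathcal H\cap\{\|h\|\le b\}$ whenever $\beta n\ge b^2\,\mathbb E\|z\|^2+\log(1/\delta)$.*

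The third is a deterministic guarantee for the reweighted estimator.

**Proposition 2.** *Let $I$ be a set of unreplaced indices with $|I^c|\le m$, and let $\gamma_0>0$. Suppose that*
$$\frac1n\sum_{i\in I}\big(|\langle s_i-a_0,v\rangle|+q_i(v)\big)^2\le\frac{\rho^2}{64}\|v\|^2\qquad\text{for all }v\in\mathbb R^d,\tag{13}$$
$$\frac1n\sum_{i\in I}\big(\langle s_i-a_0,h\rangle+q_i(h)\big)\ge\Big(\gamma_0+2\rho\sqrt{\frac mn}\Big)\|h\|\qquad\text{for all }h\in\mathcal X-x_\star.\tag{14}$$
*Then the reweighted estimator satisfies $\|\widehat x-x_\star\|\le2(\bar\xi+\zeta)/\gamma_0$.*

### 2.1 Related work

Anchored convex programs were introduced for phase retrieval in [2, 19]. They were extended to convex observations in [3] and to DC observations in [1]. Kim, Bahmani and Lee [23] later treated Gaussian max-linear regression. We know of no earlier improvement of the general theorem of [1], and of no matching lower bound. Like that theorem, our results concern worst-case noise, and do not assert consistency under random noise.

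For $p=2$, Proposition 1 follows from standard symmetrization and contraction arguments. Related bounds for empirical norms under moment equivalence are given by Mendelson [26]. For $p<2$ there may be no covariance matrix with which to normalize, and we use the change of density of Lewis [25] instead. This tool is familiar from two-sided embeddings of subspaces of $L^p$ [5, 10]. For two-sided approximation by independent sampling, see Dai and Kosov [11]. The rate $(d/n)^{1/p'}$ also occurs in Euclidean mean estimation without a variance [9].

Iterative removal of outliers goes back to [7, 15]. The general methods for contaminated convex optimization in [7, 16, 18, 20] control the gradients away from the minimizer, through a uniform covariance bound or through smoothness. The assumptions of Section 1.1 give no such control. Our program (10) is closest to that of [7]. The free center and the scores $t_i$ allow us to work with the gradients at $x_\star$ alone. Contamination in particular Gaussian nonlinear models is studied in [12, 13], and corrupted responses in bilinear regression are studied in [8].

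## 3 Main proofs

Besides symmetrization and the contraction principle [24, Lemma 6.3 and Theorem 4.12], we use three classical results.

- **Lewis position** [25]. If $\mathbb E\|z\|^p<\infty$ and $z$ is not supported on a proper subspace of $\mathbb R^d$, then some invertible matrix $A$ satisfies $\mathbb E\,\|Az\|^{p-2}Az\otimes Az=I_d$. The integrand is taken to be zero at $z=0$.
- **Rosenthal's inequality** [21]. For independent symmetric variables $X_i$ and $r\ge2$,
$$\Big\|\sum_iX_i\Big\|_{L^r}\le Cr\Big[\Big(\sum_i\mathbb EX_i^2\Big)^{1/2}+\Big(\sum_i\mathbb E|X_i|^r\Big)^{1/r}\Big].$$
- **Talagrand's inequality** [6]. Consider a separable class of functions bounded by $B$ in absolute value, with second moments at most $v$. Let $Z$ be the largest absolute deviation of their empirical means, over $n$ i.i.d. points, from their expectations. With probability at least $1-e^{-t}$,
$$Z\le2\,\mathbb EZ+C\big(\sqrt{vt/n}+Bt/n\big).$$

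### 3.1 A change-of-density proof of Proposition 1

Let $Z$ be the supremum in the statement. For $h\in\mathcal H$,
$$\mathbb E\,\psi(\langle z,h\rangle)^2\le\mathbb E\min\{|\langle z,h\rangle|,B\}^2\le B^{2-p}.$$
We have $\log(1/\delta)\le\beta n$ and $\sqrt{B^{2-p}\beta}=B\beta=\beta^{1/p'}$. By Talagrand's inequality, it therefore suffices to prove $\mathbb EZ\le C\beta^{1/p'}$.

For the second assertion, symmetrization and contraction directly give $\mathbb EZ\le4b\sqrt{\mathbb E\|z\|^2/n}\le4\sqrt\beta$.

For the first assertion, restrict to the linear span of the support of $z$, which can only decrease $d$. The variable $Z$ is unchanged by invertible linear maps of $z$. We may thus assume
$$\mathbb E\,\|z\|^{p-2}z\otimes z=I_d,\qquad\text{so that}\qquad\mathbb E\|z\|^p=d.\tag{15}$$
Let $R=(d/\beta)^{1/p}$ and $\tilde z_i=z_i\mathbf 1\{\|z_i\|\le R\}$. Markov's inequality gives $\mathbb P(\|z\|>R)\le\beta$, so truncation changes $\mathbb EZ$ by at most $2B\beta$. Put $S=\sum_i\epsilon_i\tilde z_i$, with independent random signs $\epsilon_i$. Symmetrization and contraction give
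$$\mathbb EZ\le2\beta^{1/p'}+\frac4n\,\mathbb E\sup_{h\in\mathcal H}\langle S,h\rangle.$$

Let $z$ be independent of $S$, and put $z^\circ=\|z\|^{p-2}z$. By (15) and Hölder's inequality, every $h\in\mathcal H$ satisfies
$$\langle S,h\rangle=\mathbb E_z\,\langle S,z^\circ\rangle\langle z,h\rangle\le\big(\mathbb E_z|\langle S,z^\circ\rangle|^{p'}\big)^{1/p'}.$$
Since $\mathbb E\|z^\circ\|^{p'}=\mathbb E\|z\|^p=d$, Jensen's inequality and Fubini's theorem yield
$$\mathbb E\sup_{h\in\mathcal H}\langle S,h\rangle\le d^{1/p'}\sup_{\|u\|=1}\|\langle S,u\rangle\|_{L^{p'}}.$$

For a unit vector $u$, (15) gives $\mathbb E\langle\tilde z_i,u\rangle^2\le R^{2-p}$. Hence $\mathbb E|\langle\tilde z_i,u\rangle|^{p'}\le R^{p'-p}$. Using Rosenthal's inequality and $(p'-p)/p'=2-p$, we obtain
$$\begin{aligned}\frac1n\,\mathbb E\sup_{h\in\mathcal H}\langle S,h\rangle&\le Cp'd^{1/p'}\big(n^{-1/2}R^{1-p/2}+n^{-1/p}R^{2-p}\big)\\&=Cp'\beta^{1/p'}\Big[\Big(\frac d{\beta n}\Big)^{1/2}+\Big(\frac d{\beta n}\Big)^{1/p}\Big].\end{aligned}$$
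The bracket is at most $2/p'$, because $d/(\beta n)\le(p')^{-2}$ and $1/p\ge1/2$. $\square$

### 3.2 Proofs of Lemma 1 and Proposition 2

*Proof of Lemma 1.* By (1) and convexity,
$$\begin{aligned}\max\{f_i^+(x_\star+h)-y_i,\ f_i^-(x_\star+h)\}&\ge f_i^-(x_\star)+\max\{\langle s_i+g_i,h\rangle-\xi_i,\ \langle s_i-g_i,h\rangle\}\\&\ge f_i^-(x_\star)+\langle s_i,h\rangle+q_i(h)-(\xi_i)_+.\end{aligned}$$
At $h=0$ the left side equals $f_i^-(x_\star)+(-\xi_i)_+$. Subtracting this value and $\langle a_0,h\rangle$ proves the claim. $\square$

*Proof of Proposition 2.* Fix a round. Its weights satisfy $\sum_i(1-w_i)\le2m$. Let $(x,x_1,\dots,x_n)$ be the point found, and write
$$h=x-x_\star,\qquad T_I=\sum_{i\in I}t_i,\qquad\nu=\bar\xi+\zeta.$$

Form a competing feasible point by moving the center, and every $x_i$ with $i\in I$, to $x_\star$. The other $x_i$ stay fixed, so their losses cancel in the comparison. The matrix of the competitor is $UP+h\otimes b$. Here $P$ is the coordinate projection onto $I^c$, and $b_i=\sqrt{w_i/n}\,\mathbf 1\{i\notin I\}$, so that $\|b\|\le\sqrt{m/n}$. With $A=(U^{\mathsf T}U)^{1/2}$,
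$$\|UP\|_*=\|AP\|_*\le\|A^{1/2}\|_{\rm F}\,\|A^{1/2}P\|_{\rm F}=\sqrt{T(T-T_I)}\le T-\tfrac12T_I.$$
Near-optimality in (10) therefore gives
$$\frac1n\sum_{i\in I}w_i\big(\ell_i(x_i)-\ell_i(x_\star)\big)+\frac\rho2T_I\le\rho\sqrt{\frac mn}\,\|h\|+\zeta.\tag{16}$$

To bound the sum from below, let $e_i=s_i-a_0+\operatorname{sgn}(\langle g_i,h\rangle)\,g_i$. For $i\in I$, Lemma 1 implies
$$\ell_i(x_i)-\ell_i(x_\star)\ge\langle e_i,x_i-x_\star\rangle-|\xi_i|=\langle e_i,h\rangle+\langle e_i,x_i-x\rangle-|\xi_i|.$$
By (13), the matrix with columns $\sqrt{w_i/n}\,e_i\mathbf 1\{i\in I\}$ has operator norm at most $\rho/8$. Duality with the nuclear norm gives
$$\frac1n\sum_{i\in I}w_i\langle e_i,x_i-x\rangle\ge-\frac\rho8T.$$
By (14), the Cauchy–Schwarz inequality and (13),
$$\frac1n\sum_{i\in I}w_i\langle e_i,h\rangle\ge\Big(\gamma_0+2\rho\sqrt{\frac mn}-\frac\rho8\sqrt{\frac{2m}n}\Big)\|h\|\ge\Big(\gamma_0+\rho\sqrt{\frac mn}\Big)\|h\|.$$
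Substituting these bounds in (16) shows that, in every round,
$$\gamma_0\|h\|+\frac\rho2T_I\le\frac\rho8T+\nu.\tag{17}$$

Suppose that $\rho T>8\nu$ in every round. Then $T>0$, and (17) gives $T_I<T/2$. Each update thus removes less weight from $I$ than from $I^c$. The total weight removed never exceeds $2|I^c|\le2m$, so neither stopping rule is ever met. This contradicts termination within $n+1$ rounds.

Hence the round with the smallest $T$ has $\rho T\le8\nu$. In that round, (17) gives $\gamma_0\|h\|\le2\nu$. $\square$

### 3.3 Proof of Theorem 3

In our construction most observations take the same value at exponentially many candidates. The other observations are rare and steep. They make the anchor admissible, but each reveals only a bounded number of bits.

**The law.** Take $u$, $\mathcal T$ and $c_0$ from Lemma 3 in the appendix. Set $\epsilon=1-\theta\le3/4$ and
$$\lambda_0=\frac{c_0}{96},\quad C_0=\frac{32}{c_0\lambda_0},\quad\tau=\frac{c_0}{512},\quad\omega=\Big(\frac{C_0\epsilon}{\eta}\Big)^{p'},\quad M=\frac{16\epsilon}{c_0\,\omega}.$$
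We assume $\eta\ge2C_0$, so that $\omega\le\epsilon/2$.

Draw $u$. Independently, with probability $1-\omega$ the observation is *ordinary*:
$$f^+(z)=2\max_{x\in\mathcal T}\Big\langle x+\frac u{48},\,z-x\Big\rangle-\frac{\langle u,z\rangle}{48},\qquad f^-(z)=-\frac{\langle u,z\rangle}{48}.$$
With probability $\omega$ it is *rare*:
$$\begin{aligned}f^+(z)&=M\langle u,z\rangle+2M\max_{x\in\mathcal T}4\tau\langle x,z-x\rangle,\\f^-(z)&=-M\langle u,z\rangle+2M\max_{x\in\mathcal T}\big(4\tau\langle x,z-x\rangle+r_x\big),\end{aligned}$$
where $r_x=\langle u,x\rangle-\tau\lfloor\langle u,x\rangle/\tau\rfloor\in[0,\tau)$.

For distinct $x,x_\star\in\mathcal T$ we have $\langle x,x_\star-x\rangle\le-1/2$ and $|\langle u,x_\star-x\rangle|\le12$. So at $z=x_\star$ each of the three maxima is attained only by $x=x_\star$. This gives the following values.

| | $f^+(x_\star)-f^-(x_\star)$ | $s$ | $g$ |
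|---|---|---|---|
| ordinary | $0$ | $x_\star$ | $x_\star+u/48$ |
| rare | $2M\tau\lfloor\langle u,x_\star\rangle/\tau\rfloor$ | $8M\tau\,x_\star$ | $Mu$ |

There are finitely many functions, each affine near every point of $\mathcal T$. Convolution with a sufficiently narrow even bump of unit mass makes them smooth. It preserves convexity and the table.

**The assumptions.** Since $u$ is symmetric,
$$Q(h)\ge(1-\omega)\max\Big\{|\langle x_\star,h\rangle|,\ \frac{c_0}{48}\|h\|\Big\}+16\epsilon\|h\|.\tag{18}$$
Thus $\lambda\ge\lambda_0$, while $\Lambda\le2+\omega M\le C$. Our choices give $\omega^{1/p}M=\eta\lambda_0/2\ge2$. For a unit vector $h$, it follows that
$$\|q(h)\|_{L^p}\le2+\omega^{1/p}M\le\eta\lambda_0,\qquad\|\langle s-\mathbb Es,h\rangle\|_{L^p}\le2(1+8\tau\omega^{1/p}M)\le\eta\lambda_0.$$
This proves (3) and (6).

Let $N$ be the number of rare observations. The event $\mathcal E=\{N\le4\omega n\}$ has probability at least $3/4$. On this event $\frac1n\sum_is_i=\mu x_\star$, where
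$$0\le\mu\le1+32\tau\omega M=1+\epsilon.$$
The vector $\mathbb Es$ has the same form. By (18),
$$\theta Q(h)\ge(1-\epsilon)(1+15\epsilon)|\langle x_\star,h\rangle|\ge(1+\epsilon)|\langle x_\star,h\rangle|.$$
Hence (7) holds, and (4) holds on $\mathcal E$. If $\theta\le3/4$, then $\theta\lambda\ge16\epsilon(1-\epsilon)\ge3$, so (5) also holds on $\mathcal E$.

**The probability of failure.** Draw $x_\star$ uniformly from $\mathcal T$, independently of the functions. It suffices to bound the failure probability under this prior.

Condition on the functions and on the internal randomness of the estimator. The noiseless response vector takes at most $V^N$ values, where $V=12/\tau+2$. The points of $\mathcal T$ are at least one apart, so an estimate is at distance less than $1/2$ from at most one of them. The conditional probability that $\|\widehat x-x_\star\|\ge1/2$ is therefore at least $1-V^N/|\mathcal T|$.

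This is at least $1/2$ whenever $N\le c_1d$, where $c_1=c_0/\log(2V)$. Indeed, for $N=0$ we use $|\mathcal T|\ge2$, and for $N\ge1$ we use $2V^N\le(2V)^N\le e^{c_0d}$.

For small $c$, the hypothesis of (a) implies at least one of the following.

- $4\omega n\le c_1d$. Then $N\le c_1d$ on $\mathcal E$, and failure has probability at least $3/8$.
- $4\omega n<\log(1/\delta)$. Then $\mathbb P(N=0)\ge e^{-2\omega n}>\sqrt\delta$, and failure has probability greater than $\sqrt\delta/2\ge\delta$.
- $4\omega n\le k$. On $\mathcal E$, the adversary sets the rare responses to zero. The data then do not depend on $x_\star$, and failure has probability at least $3/8$.

This proves (a). For (b), choose the noise that makes every response zero. On $\mathcal E$ we have $\bar\xi\le4\omega\cdot2M(6+\tau)\le C\epsilon\lambda$, and the conditional failure probability is at least $1/2$. $\square$

## 4 Application to bilinear regression

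Split $x=(x^{(1)},x^{(2)})\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $d=d_1+d_2$, and consider
$$y_i=\langle a_i^{(1)},x_\star^{(1)}\rangle\langle a_i^{(2)},x_\star^{(2)}\rangle+\xi_i.$$
Following [1], we use the decomposition $f^\pm(x)=\frac14\big(\langle a^{(1)},x^{(1)}\rangle\pm\langle a^{(2)},x^{(2)}\rangle\big)^2$. Write $D_tx=(tx^{(1)},t^{-1}x^{(2)})$ and $x^-=(x^{(1)},-x^{(2)})$. All the vectors $D_tx_\star$ generate the same data, and we normalize $\|x_\star^{(1)}\|=\|x_\star^{(2)}\|=r>0$.

Instead of Gaussian factors, we assume that $a^{(1)}$ and $a^{(2)}$ are independent, with
$$\mathbb E\,a^{(j)}\otimes a^{(j)}=I_{d_j},\qquad\|\langle a^{(j)},v\rangle\|_{L^{2p}}\le L\|v\|\quad\text{for all }v.$$
Thus any moment of order greater than two suffices. In Sections 4.1 and 4.2, constants may depend on $p$ and $L$.

### 4.1 Quantifying $\sigma$ and $Q$

With $\alpha_j=\langle a^{(j)},x_\star^{(j)}\rangle$, we have
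$$s=\tfrac12\big(\alpha_1a^{(1)},\,\alpha_2a^{(2)}\big),\qquad g=\tfrac12\big(\alpha_2a^{(1)},\,\alpha_1a^{(2)}\big).$$
Hence $\mathbb Es=x_\star/2$, and the Cauchy–Schwarz inequality gives (6) with $\sigma=2L^2r$.

Moreover, $2\langle g,h\rangle=\langle a^{(1)},Wa^{(2)}\rangle$, where $W=h^{(1)}\otimes x_\star^{(2)}+x_\star^{(1)}\otimes h^{(2)}$. This variable has $L^2$ norm $\|W\|_{\rm F}$. Conditioning on $a^{(2)}$ and applying Minkowski's inequality to $\|Wa^{(2)}\|^2$ bounds its $L^{2p}$ norm by $L^2\|W\|_{\rm F}$. Interpolation between $L^1$ and $L^{2p}$ therefore gives $Q(h)\ge c\|W\|_{\rm F}$. Finally,
$$\|W\|_{\rm F}^2=r^2\|h\|^2+2\langle h^{(1)},x_\star^{(1)}\rangle\langle h^{(2)},x_\star^{(2)}\rangle\ge r^2\|h\|^2-\tfrac12\langle h,x_\star^-\rangle^2.$$
We conclude that
$$Q(h)\ge cr\|h\|\qquad\text{whenever }|\langle h,x_\star^-\rangle|\le r\|h\|.\tag{19}$$

### 4.2 Accuracy guarantee

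Given a rough guess $x_0$, choose
$$a_0=\tfrac12x_0,\qquad\mathcal X=\{x:\langle x_0^-,x\rangle=0,\ \|x\|\le2\|x_0\|\}.\tag{20}$$

**Theorem 4 (bilinear regression).** *There are $\tau,C>0$, depending only on $p$ and $L$, such that for $n\ge C(d+k+\log(1/\delta))$ the following holds with probability at least $1-\delta$. For every $x_0$ within distance $\tau r$ of $x_\star$ or $-x_\star$, every noise vector, and every replacement of at most $k$ triples, the reweighted estimator with (20) satisfies*
$$\min_{t\ne0}\|\widehat x-D_tx_\star\|\le\frac{C(\bar\xi+\zeta)}r.$$
*The parameters $m$ and $\rho$ depend only on $n,p,L$ and $\|x_0\|$.*

*Proof.* Apply Lemma 2 at $x_\star$, with a small constant $\beta$. Its conclusions are unchanged when $x_\star$ changes sign, so we may assume $\|x_0-x_\star\|\le\tau r$. For small $\tau$ we have $r\le\|x_0\|\le2r$. Choose $m$ and $\rho$ as in (12), with $2L^2\|x_0\|$ in place of $\sigma$.

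Define $t>0$ by $t^2=\langle x_0^{(2)},x_\star^{(2)}\rangle/\langle x_0^{(1)},x_\star^{(1)}\rangle$. Then $|t-1|\le C\tau$ and $D_tx_\star\in\mathcal X$. Taking $D_tx_\star$ as the ground truth replaces $s_i$ by $D_ts_i$ and $g_i$ by $D_t^{-1}g_i$. Also $\|D_t\mathbb Es-a_0\|\le C\tau r$. So (21) implies (13) at this ground truth, provided $C_2$ is large enough.

Every $h\in\mathcal X-D_tx_\star$ is orthogonal to $x_0^-$. Thus $|\langle h,x_\star^-\rangle|\le\tau r\|h\|$, and (19) applies. Since $Q$ is $\sigma$-Lipschitz, (22) gives
$$\frac1n\sum_{i\in I}\big(\langle D_ts_i-a_0,h\rangle+q_i(D_t^{-1}h)\big)\ge\big(c-C\tau-C\beta^{1/p'}\big)r\|h\|.$$
As $\rho\sqrt{m/n}\le Cr\beta^{1/p'}$, condition (14) holds with $\gamma_0=cr/2$ once $\tau$ and $\beta$ are small. Proposition 2 is deterministic, so it applies even though $t$ depends on the data. $\square$

### 4.3 Approximation oracle

For standard Gaussian factors and $\xi=0$, a suitable $x_0$ can be computed from the contaminated data. We first filter the covariates, as Pensia, Jog and Loh [27] do for linear regression, and then use a spectral method.

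Let $z_i=(a_i^{(1)},a_i^{(2)})$, and let $\mu_0$ be the median of the absolute product of two independent standard normal variables. Fix a small $\tau'>0$. If $n\ge C_{\tau'}(d+k+\log(1/\delta))$, then with probability at least $1-\delta$ the original sample has the following properties.

1. $\|\frac1n\sum_iz_i\otimes z_i-I_d\|_{\rm op}\le\tau'$.
2. $\|\frac1n\sum_{i\in J}z_i\otimes z_i\|_{\rm op}\le\tau'$ for every $J$ with $|J|\le2k$.
3. $\|\frac1n\sum_i\operatorname{sgn}(y_i)\,a_i^{(1)}\otimes a_i^{(2)}-\frac2{\pi r^2}x_\star^{(1)}\otimes x_\star^{(2)}\|_{\rm op}\le\tau'$.
4. The order statistics of $|y_i|$ whose ranks are within $k+1$ of $n/2$ lie in $[(1-\tau')\mu_0r^2,\,(1+\tau')\mu_0r^2]$.

The singular values of a standard Gaussian $j\times d$ matrix lie within $\sqrt d+t$ of $\sqrt j$ with probability at least $1-2e^{-t^2/2}$ [29, Corollary 5.35]. This gives property 1, and property 2 after a union bound over $J$. In property 3, each bilinear form of a summand at unit vectors has bounded subexponential norm. So Bernstein's inequality and a union bound over $1/4$-nets of the two spheres apply. Property 4 follows from Hoeffding's inequality.

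Mark the observed data with tildes. By semidefinite programming, find $w\in[0,1]^n$ such that
$$\sum_i(1-w_i)\le k,\qquad\frac1n\sum_iw_i\,\tilde z_i\otimes\tilde z_i\preceq(1+\tau')I_d.$$
The indicator of the unreplaced indices is feasible. Let $(v^{(1)},v^{(2)})$ be a leading pair of unit singular vectors of
$$S_n=\frac1n\sum_iw_i\operatorname{sgn}(\tilde y_i)\,\tilde a_i^{(1)}\otimes\tilde a_i^{(2)},$$
and put $x_0=(\operatorname{median}_i|\tilde y_i|/\mu_0)^{1/2}\,(v^{(1)},v^{(2)})$.

To verify this choice, let $w'$ agree with $w$ on the unreplaced indices and vanish elsewhere. Then $1-w'$ is a convex combination of indicators of sets of size at most $2k$. Property 2 gives $\frac1n\sum_i(1-w_i')z_i\otimes z_i\preceq\tau'I_d$. Property 1 and feasibility of $w$ now give $\frac1n\sum_i(w_i-w_i')\tilde z_i\otimes\tilde z_i\preceq3\tau'I_d$. By the Cauchy–Schwarz inequality and property 3,
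$$\Big\|S_n-\frac2{\pi r^2}\,x_\star^{(1)}\otimes x_\star^{(2)}\Big\|_{\rm op}\le5\tau'.$$
Wedin's perturbation bound [30] places $(v^{(1)},v^{(2)})$ within $C\tau'$ of $\pm x_\star/r$. By property 4, $x_0$ is then within $C\tau'r$ of $\pm x_\star$.

With Theorem 4 and $\zeta=0$, this gives exact recovery of $x_\star^{(1)}\otimes x_\star^{(2)}$ from $O(d+\log(1/\delta))$ measurements, when a constant fraction of the triples is adversarial. The complete procedure in [1] uses order $d\log d$ uncontaminated measurements.

## Appendix A Technical lemmas

### A.1 A lemma used in Sections 2 and 4

The existence of a large subsample with bounded empirical covariance is known in several forms [7, 17]. The proof below combines Proposition 1 with Gaussian rounding, as in [14], and a minimax step, as in [17].

**Lemma 2.** *Assume (6). Let $\beta\in(0,1]$ and $\beta n\ge2(p')^2d+k+\log(3/\delta)$. With probability at least $1-\delta$, every set of at most $k$ indices is disjoint from some set $I$ with $|I^c|\le C_1\beta n$ such that, for all $v\in\mathbb R^d$,*
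$$\frac1n\sum_{i\in I}\big(\langle s_i-\mathbb Es,v\rangle^2+q_i(v)^2\big)\le C\sigma^2\beta^{1-2/p}\|v\|^2,\tag{21}$$
$$\Big|\frac1n\sum_{i\in I}\langle s_i-\mathbb Es,v\rangle\Big|+\Big|\frac1n\sum_{i\in I}q_i(v)-Q(v)\Big|\le C\sigma\beta^{1/p'}\|v\|.\tag{22}$$

*Proof.* Let $z=(s-\mathbb Es,\,g)/(2\sigma)\in\mathbb R^{2d}$ and $B=\beta^{-1/p}$. Then $\|\langle z,v\rangle\|_{L^p}\le\|v\|$. Apply Proposition 1, with failure probability $\delta/3$, to each of the functions
$$\frac{\min\{t^2,B^2\}}{2B},\qquad\operatorname{sgn}(t)\min\{|t|,B\},\qquad\min\{|t|,B\}.$$
The first application, after rescaling when $\|v\|>1$, gives
$$\frac1n\sum_i\min\{\langle z_i,v\rangle^2,B^2\}\le CB^{2-p}\max\{1,\|v\|^2\}\qquad\text{for all }v\in\mathbb R^{2d}.$$
Let $A\succeq0$ have trace one, and average over $v\sim\mathrm{Normal}(0,A)$. A standard normal variable exceeds one in absolute value with probability at least $1/4$. Hence, for an absolute constant $C_3$,
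$$\frac1n\sum_i\min\{\langle z_i,Az_i\rangle,B^2\}\le C_3B^{2-p}.$$

The weights $w_i=\mathbf 1\{\langle z_i,Az_i\rangle\le B^2\}$ therefore satisfy
$$\sum_i(1-w_i)\le C_3\beta n,\qquad\frac1n\sum_iw_i\langle z_i,Az_i\rangle\le C_3B^{2-p}.$$
The first inequality defines a compact convex subset of $[0,1]^n$, and the sum in the second is bilinear in $(w,A)$. By the minimax theorem, a single $w\in[0,1]^n$ satisfies both inequalities for all $A$.

Let $I$ be the set $\{i:w_i\ge1/2\}$ with the specified indices removed. Then $|I^c|\le(2C_3+1)\beta n$ and
$$\frac1n\sum_{i\in I}z_i\otimes z_i\preceq2C_3B^{2-p}I_{2d}.$$
This proves (21).

For (22), let $\varphi(t)$ be $t$ or $|t|$, and let $\psi$ be its truncation to $[-B,B]$. Then $|\varphi(t)-\psi(t)|\le\min\{t^2/B,\ |t|^pB^{1-p}\}$. For a unit vector $v$, the other two applications of Proposition 1 give
$$\Big|\frac1n\sum_{i\in I}\varphi(\langle z_i,v\rangle)-\mathbb E\,\varphi(\langle z,v\rangle)\Big|\le\frac1{nB}\sum_{i\in I}\langle z_i,v\rangle^2+\frac{B|I^c|}n+C\beta^{1/p'}+B^{1-p}.$$
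Each term is at most $C\beta^{1/p'}$. Taking $v$ in either block of $\mathbb R^{2d}$ proves (22). $\square$

### A.2 A lemma used in Section 3

**Lemma 3.** *There is an absolute constant $c_0\in(0,1)$ with the following property. For every $d$, there are a finitely supported symmetric random vector $u\in\mathbb R^d$ and a finite set $\mathcal T\subset\mathbb S^{d-1}$ such that:*

- *$\mathbb E\,u\otimes u=I_d$, and $\mathbb E|\langle u,h\rangle|\ge c_0\|h\|$ for all $h$;*
- *$|\langle u,x\rangle|\le6$ for all $x\in\mathcal T$;*
- *$\langle x,x'\rangle\le1/2$ for distinct $x,x'\in\mathcal T$, and $|\mathcal T|\ge\max\{2,e^{c_0d}\}$.*

*Proof.* Kashin's theorem [22] (see also [4, Lecture 4]) provides an orthogonal matrix $O$ with $\|h\|_1+\|Oh\|_1\ge c\sqrt d\,\|h\|$ for all $h$. Let $u/\sqrt d$ be uniform on the rows of $\pm I_d$ and $\pm O$. The first property follows.

Let $\mathcal A$ be the set of unit vectors $x$ with $\max\{\|x\|_\infty,\|Ox\|_\infty\}\le6/\sqrt d$, and let $z$ be standard Gaussian. By Šidák's inequality [28], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus
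$$\mathbb P\big(\max\{\|z\|_\infty,\|Oz\|_\infty\}\le3\big)\ge0.997^{2d}\ge e^{-d/100}.$$
A Chernoff bound gives $\mathbb P(\|z\|\le\sqrt d/2)\le e^{-d/4}$. So $\mathcal A$ has normalized spherical measure at least $e^{-d/100}-e^{-d/4}\ge\frac15e^{-d/100}$.

The set $\mathcal A$ is nonempty and symmetric. Extend an antipodal pair in it to a maximal subset $\mathcal T\subseteq\mathcal A$ with pairwise inner products at most $1/2$. The caps $\{v:\langle v,x\rangle>1/2\}$, for $x\in\mathcal T$, cover $\mathcal A$. Each has measure at most $e^{-d/8}$ [4, Lemma 2.2]. Hence $|\mathcal T|\ge\max\{2,\frac15e^{d/10}\}$, which is at least $e^{c_0d}$ for small $c_0$. $\square$
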